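\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill\rule{2mm}{2mm}\vspace*{5pt}}
\newenvironment{proofof}[1]{\vspace*{5pt}\noindent{\bf Proof of #1: }}{\hfill\rule{2mm}{2mm}\vspace*{5pt}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PROP}{\mathrm{PROP}}
\newcommand{\clip}[1]{\left[#1\right]_0^1}
\newcommand{\X}{\mathbf{X}}

\title{Budget-feasible EFX is Compatible with\\ Weak Pareto Optimality up to Three Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

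\maketitle

\begin{abstract}
In the budget-feasible allocation of indivisible goods, Wu, Li and Gan (IJCAI 2021) obtained Pareto optimality together with a $1/4$-approximation of envy-freeness up to one good. Later work obtained exact fairness at the price of a factor $2$ in efficiency. We show that, for weak Pareto optimality, the constant factor can be replaced by a constant number of goods. For any number of agents with additive valuations and arbitrary agent-specific costs, there is a budget-feasible allocation, possibly with unallocated goods, that is exactly envy-free up to any good (EFX) and has the following property: no feasible allocation, even a fractional one, improves every agent by more than three times the value of her best good. With $d$ budgets per agent the bound is $2d+1$, and against fractional allocations no bound below $d+1$ is possible. If every cost is at most a $1/\kappa$ fraction of the corresponding budget and $\kappa>169d$, we also obtain an allocation that is exactly envy-free up to two goods and weakly $(1-13\sqrt{d/\kappa})$-Pareto optimal, however valuable single goods are. Both results are existential. For our notions of envy, the word ``weak'' cannot be dropped from either.
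\end{abstract}

\section{Introduction}

How much efficiency must be given up for fairness is a basic question in resource allocation. For indivisible goods and additive valuations the answer is none: an allocation that maximizes the {\em Nash social welfare} (NSW) is Pareto optimal (PO) and envy-free up to one good (EF1)~\cite{CKMPSW}.

Wu, Li and Gan~\cite{WLG} asked whether this remains true when goods have costs and agents have budgets. In their model an agent compares her bundle with those subsets of other bundles that she can afford, and unallocated goods go to a {\em charity}. They proved that a Max-NSW allocation is $1/4$-EF1 and that this ratio is tight. Even when the ratio $\kappa$ of budgets to costs tends to infinity, their guarantee improves only to $1/2$.

Subsequent work approached the question from the other side, by insisting on exact fairness. There is always a budget-feasible allocation that is envy-free up to {\em any} good (EFX)~\cite{BKSSb}, and it can be chosen to retain half of the maximum NSW~\cite{BS,LT}. Hence no other allocation gives every agent more than twice her value. To our knowledge, this factor $2$ is the best known guarantee of its kind for an arbitrary number of agents, even when all goods are small.

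Thus both approaches lose a constant factor, although nothing is lost when the goods are divisible~\cite{BCS}. We ask whether the loss caused by indivisibility can be confined to the scale of a single good.

\subsection{Our Results}

We allow the costs to depend on the agent, and we allow each agent to have $d$ budgets, for instance for space and for time. The model of~\cite{WLG} has $d=1$. Valuations are additive. All allocations below respect the budgets exactly, and no agent envies the charity.

\medskip
\noindent{\bf Main Result 1.} {\em There is an EFX allocation such that no feasible allocation, integral or fractional, improves every agent by more than $2d+1$ times the value of her best good.}
\medskip

\noindent
For one budget the loss is three goods, whatever the number of agents, the costs and the budgets. Against fractional allocations, a loss of $d+1$ goods is necessary in the worst case. If $d=1$ and no good is worth more than an $\eta$ fraction of an agent's proportional share, then the allocation is weakly $(1-9\eta)$-PO.

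An additive bound says little when a single good is very valuable. Our second result treats the {\em large budget case} of~\cite{WLG}, where the costs are small but the values are arbitrary.

\medskip
\noindent{\bf Main Result 2.} {\em If every cost is at most a $1/\kappa$ fraction of the corresponding budget, with $\kappa>169d$, then there is an allocation that is envy-free up to two goods (EF2) and weakly $(1-13\sqrt{d/\kappa})$-PO.}
\medskip

\noindent
The ratio converges to $1$ at a rate that does not depend on the number of agents or goods. We do not know whether EF2 can be replaced by EF1 here.

Both results concern {\em weak} Pareto optimality: they exclude improvements for all agents at once. Such a statement is uninformative when some agent is already close to her best possible value, and it does not imply the NSW guarantee of~\cite{BS,LT}. The restriction is necessary, however. In Section~\ref{sec:discussion} we give two-agent instances with arbitrarily small goods in which every EFX or EF2 allocation can be improved by a constant factor for one agent, at no loss to the other.

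\paragraph{Technical Novelty.}
Rounding a fair and efficient fractional allocation does not give these results. Rounding may cost an agent a good, and if another bundle consists of much smaller goods, then removing a few of them does not repair her envy. Shrinking that bundle can make its owner envious in turn, and the losses can accumulate along a chain of agents.

We therefore put the rounding inside the fixed-point argument. Welfare weights and shadow prices of the budgets determine $n$ disjoint {\em menus} of integral bundles. We give each agent a value for each menu that is continuous in these parameters. She can attain this value with a bundle from the menu, and the value is at least what she sees in any bundle of the menu after one good is removed. An envy-free matching of agents to menus then yields exact EFX. Efficiency is lost on goods for which two agents are nearly tied. We charge these goods to distinct parameters, of which each agent has $d+1$.

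For the second result, valuable goods cannot be discarded. We change the bids so that only a good of small value can be charged to a shadow price, which leaves at most one valuable tied good per agent. We also need menus in which every bundle nearly preserves all $d$ costs. These are the sublevel sets of a potential function that can be decreased by changing one good.

\subsection{Related Work}

Under budget constraints, approximate EF1 and exact EF2 allocations for identical valuations were computed in~\cite{GLW} and~\cite{BKSSa}, respectively. Barman et al.~\cite{BKSSb} proved that EFX allocations exist with agent-specific costs. Polynomial-time algorithms for the EF1 notion of~\cite{WLG} are due to Hu, Mei and Zhang~\cite{HMZ} and to Lim and Teh~\cite{LT}.

The closest results are those that combine fairness with efficiency. Garbea, Gkatzelis and Tan~\cite{GGT} obtained a version of EFX with a constant fraction of the maximum NSW for two and three agents. Barman and Suzuki~\cite{BS} obtained the fraction $1/2$ for any number of agents with subadditive valuations, and Lim and Teh~\cite[Corollary 5.3]{LT} obtained it for EFX under downward-closed constraints. For general subadditive valuations, EF1 is incompatible with $\alpha$-PO when $\alpha>1/\sqrt2$~\cite{MS}. For divisible goods with agent-specific costs, Barman, Caragiannis and Shyam~\cite{BCS} proved that envy-freeness and PO are compatible. Without constraints, Caragiannis, Gravin and Huang~\cite{CGH} showed that donating goods gives EFX with half of the maximum NSW, and with nearly all of it in large markets. They start from a Max-NSW allocation, which under budgets can have an envy ratio of $2$ however small the goods are~\cite{WLG}.

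Several of our tools are borrowed. The fixed-point lemma is a variant of Gale's permutation version of the KKM lemma~\cite{Gale}. Searching the Pareto frontier for an envy-free point goes back to Varian~\cite{Varian}; see also~\cite{CT,BCS}. Virtual values that lie between the value of a bundle and its value without one or two goods were used for connected allocations by Bil\`o et al.~\cite{Bilo} and Igarashi~\cite{Igarashi}. Welfare weights have been combined with generic perturbations by Mahara~\cite{Mahara} for chores and by Igarashi and Meunier~\cite{IM} for category constraints. Charging fractional items to distinct agents is an idea of Lenstra, Shmoys and Tardos~\cite{LST}.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the set of agents and $M$ a set of $m\ge1$ goods. Agent $i$ has value $v_{ig}\ge0$ for good $g$, and we let $\bar v_i=\max_{g}v_{ig}$. She has $d\ge0$ positive budgets, each scaled to $1$, and good $g$ has a nonnegative cost vector $c_{ig}=(c_{ig}^1,\ldots,c_{ig}^d)$ for her. The model of~\cite{WLG}, with costs $c_g$ and budgets $B_i$, is the case $d=1$ and $c_{ig}=c_g/B_i$.

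For $z\in[0,1]^M$ we write $v_i(z)=\sum_g v_{ig}z_g$ and $c_i(z)=\sum_g c_{ig}z_g$, and $c_i^r(z)$ denotes coordinate $r$ of $c_i(z)$. We identify a set with its indicator vector. We call $z$ {\em feasible} for $i$ if $c_i^r(z)\le1$ for all $r$. The best value that agent $i$ can extract from a set $S$ is
\[
\hat v_i(S)=\max\{v_i(T): T\subseteq S,\ T\text{ is feasible for }i\}.
\]
The function $\hat v_i$ is monotone. We abbreviate $S\setminus\{g\}$ as $S-g$.

An {\em allocation} $\X=(X_0,X_1,\ldots,X_n)$ is a partition of $M$ in which $X_i$ is feasible for $i$ for every $i\in N$. The set $X_0$ is the charity. A {\em fractional allocation} consists of vectors $z_i\in[0,1]^M$, each feasible for its agent, with $\sum_i z_{ig}\le1$ for all $g$.

\begin{definition}[EFX and EF$k$]\label{def:ef}
An allocation $\X$ is {\em EFX} if $v_i(X_i)\ge\hat v_i(X_j-g)$ for all $i,j\in N$ and $g\in X_j$. For $k\ge1$, it is {\em EF$k$} if for all $i,j\in N$ there is a set $Z$ of at most $k$ goods with $v_i(X_i)\ge\hat v_i(X_j\setminus Z)$. The charity is {\em unenvied} if $v_i(X_i)\ge\hat v_i(X_0)$ for all $i\in N$.
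\end{definition}

Here the removed goods must work for all feasible subsets of $X_j$ at once. Between agents, our EFX is the FEFx of~\cite{BKSSb} and our EF1 is the strong FEF1 of~\cite{LT}. Each implies EF1 as defined in~\cite{WLG}.

\begin{definition}[Approximate weak PO]
An allocation $\X$ is {\em weakly PO up to $k$ goods} if no fractional allocation satisfies $v_i(z_i)>v_i(X_i)+k\bar v_i$ for all $i\in N$. For $\alpha\in[0,1]$, it is {\em weakly $\alpha$-PO} if no fractional allocation satisfies $\alpha\, v_i(z_i)>v_i(X_i)$ for all $i\in N$.
\end{definition}

We certify these properties by weights. Let $\Delta=\{w\in\mathbb{R}_{\ge0}^n:\sum_i w_i=1\}$, and let $\OPT(w)$ be the maximum of $\sum_i w_iv_i(z_i)$ over fractional allocations. This is a continuous function of $w$. If $\sum_i w_i(v_i(X_i)+k\bar v_i)\ge\OPT(w)$ for some $w\in\Delta$, then $\X$ is weakly PO up to $k$ goods. If $\sum_i w_iv_i(X_i)\ge\alpha\,\OPT(w)$ for some $w\in\Delta$, then $\X$ is weakly $\alpha$-PO.

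We need two standard facts. The second is the minimal envied subset argument of~\cite{CKMS,BKSSb}.

\begin{lemma}\label{lem:knapsack}
Let $i\in N$ and $S\subseteq M$.
\begin{enumerate}
\item[(a)] If $z\in[0,1]^M$ is feasible for $i$ and supported on $S$, then $\hat v_i(S)\ge v_i(z)-d\bar v_i$.
\item[(b)] Suppose that all costs are at most $1/\kappa$, where $\kappa>d$, and that $c_i^r(S)\le1+\sigma$ for all $r$, where $\sigma\ge0$. Then $\hat v_i(S)\ge(1-\sigma-d/\kappa)\,v_i(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $b>0$, maximize $v_i$ over the polytope $\{z\in[0,1]^S: c_i^r(z)\le b\text{ for all }r\}$. An optimal vertex has at most $d$ fractional coordinates. For (a), take $b=1$ and round these coordinates down. For (b), take $b=1-d/\kappa$ and round them up, which gives a feasible set. The constant vector $b/(1+\sigma)$ lies in the polytope, and $b/(1+\sigma)\ge1-\sigma-d/\kappa$.
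\end{proof}

\begin{lemma}\label{lem:charity}
For every EFX (resp., EF$k$) allocation there is an EFX (resp., EF$k$) allocation with unenvied charity in which no agent has a smaller value.
\end{lemma}
\begin{proof}
While the charity is envied, take an inclusion-minimal $T\subseteq X_0$ such that $\hat v_i(T)>v_i(X_i)$ for some agent $i$. By minimality, $T$ is feasible for $i$ and nobody envies a proper subset of $T$. Give $T$ to $i$ and return her old bundle to the charity. This preserves EFX and EF$k$, raises the value of $i$, and leaves the other values unchanged. As there are finitely many allocations, the process ends.
\end{proof}

\section{EFX and Weak PO up to $2d+1$ Goods}\label{sec:efx}

This section proves our first main result.

\begin{theorem}\label{thm:efx}
Every instance has an EFX allocation $\X$ with unenvied charity and a vector $w\in\Delta$ such that
\[
\sum_{i\in N}w_i\bigl(v_i(X_i)+(2d+1)\,\bar v_i\bigr)\ \ge\ \OPT(w).
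\]
In particular, $\X$ is weakly PO up to $2d+1$ goods.
\end{theorem}

We first show that $2d+1$ cannot be replaced by any number below $d+1$, even if all agents have the same costs and budgets. For $d=0$ the instance is essentially that of~\cite{CGH}.

\begin{example}\label{ex:lower}
Let $n\ge2$ and $0<\epsilon<1$. There are $n-1$ prizes, which cost nothing and are worth $1+\epsilon$ to everyone. Each agent $i$ also has private goods $g_{i,0},\ldots,g_{i,d}$, worth $1$ to her and $0$ to the others. In budget $r\in\{1,\ldots,d\}$, the goods $g_{1,r},\ldots,g_{n,r}$ cost $1$ and all other private goods cost $\epsilon$.

No agent can afford two of her private goods. Some agent receives no prize and so has value at most $1$. In an EFX allocation, a bundle that contains a prize is therefore a singleton, and every agent has value at most $1+\epsilon$. Fractionally, each agent can receive $1/n$ of every prize and $1/(1+d\epsilon)$ of each of her private goods. As $\epsilon\to0$ and $n\to\infty$, her value tends to $d+2$, while $\bar v_i\to1$.
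\end{example}

\subsection{Bids and Prices}\label{sec:bids}

The following construction serves both main results. It has a parameter $\theta\in[0,1)$, which is $0$ in the proof of Theorem~\ref{thm:efx}.

Fix $H>0$ such that $Hc_{ig}^r\ge v_{ig}$ whenever $c_{ig}^r>0$, and let $\Omega=\Delta\times[0,H]^{nd}$. A point $(w,\tau)\in\Omega$ gives agent $i$ a weight $w_i$ and shadow prices $\tau_i=(\tau_i^1,\ldots,\tau_i^d)$ for her budgets. We call these her $d+1$ {\em variables}, and we write $t_i=\sum_r\tau_i^r$.

Fix $\epsilon>0$. Numbers $\epsilon_{ig}\in(0,\epsilon)$ and $\delta\in(0,\epsilon)$ will be chosen in Lemma~\ref{lem:charging}. The {\em bid} of agent $i$ for good $g$ is
\begin{equation}\label{eq:bid}
s_{ig}=w_iv_{ig}-\max\{\theta w_iv_{ig},\ \tau_i\cdot c_{ig}\}-\epsilon_{ig}.
\end{equation}
The charity bids $s_{0g}=0$. The {\em price} of $g$ and the {\em margin} of agent $i$ on $g$ are
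\[
p_g=\max_{l\in N\cup\{0\}}s_{lg},\qquad
a_{ig}=s_{ig}-\max_{l\in(N\cup\{0\})\setminus\{i\}}s_{lg}.
\]
These are continuous functions on $\Omega$. We write $p(S)=\sum_{g\in S}p_g$. At most one agent has a positive margin on any good, and
\begin{equation}\label{eq:winner}
a_{ig}>0\quad\Longrightarrow\quad w_iv_{ig}\ge p_g+\tau_i\cdot c_{ig}.
\end{equation}
By the choice of $H$ and since $\epsilon_{ig}>0$,
\begin{equation}\label{eq:boundary}
a_{ig}<0\quad\text{if $w_i=0$, or if $\tau_i^r=H$ and $c_{ig}^r>0$ for some $r$.}
\end{equation}
Moreover, $(1-\theta)w_iv_{ig}\le p_g+\tau_i\cdot c_{ig}+\epsilon$ for all $i$ and $g$. Multiplying by the entries $z_{ig}$ of an optimal fractional allocation and summing gives
\begin{equation}\label{eq:dual}
(1-\theta)\,\OPT(w)\le p(M)+\sum_i t_i+m\epsilon.
\end{equation}

We call $g$ {\em contested} if two distinct agents bid at least $p_g-2\delta$ for it. Then
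\begin{equation}\label{eq:dichotomy}
\text{if $a_{ig}<2\delta$ for all $i\in N$, then $g$ is contested or $p_g<2\delta$.}
\end{equation}
Indeed, if $p_g\ge2\delta$, then the highest bid comes from an agent. The second highest bid exceeds $p_g-2\delta\ge0$, so it also comes from an agent.

The first lemma controls the contested goods at all points of $\Omega$ simultaneously.

\begin{lemma}\label{lem:charging}
The numbers $\epsilon_{ig},\delta\in(0,\epsilon)$ can be chosen so that, at every point of $\Omega$, the contested goods can be charged to distinct variables with the following properties. If $g$ is charged to a variable of agent $i$, then $p_g\le w_iv_{ig}+2\delta$. If this variable is a shadow price $\tau_i^r$, then also $\theta w_iv_{ig}<\tau_i\cdot c_{ig}$.
\end{lemma}

The second lemma selects the point. One should read $V_{ij}$ as the value of agent $i$ for menu $j$, and $L_i^r$ as the load on budget $r$ of agent $i$.

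\begin{lemma}\label{lem:fixed}
Let $V_{ij}$ and $L_i^r$ be continuous nonnegative functions on $\Omega$, for $i,j\in N$ and $1\le r\le d$. Suppose that $V_{ij}=0$ whenever $w_j=0$, and that $L_i^r=0$ whenever $\tau_i^r=H$. Then there are a point of $\Omega$ and a permutation $\pi$ of $N$ such that, for all $i$ and $r$,
\[
V_{i\pi(i)}=\max_{j\in N}V_{ij},\qquad L_i^r\le1,\qquad \tau_i^r\,(1-L_i^r)=0.
\]
\end{lemma}

We prove both lemmas in Section~\ref{sec:lemmas}. From now on, $\epsilon_{ig}$ and $\delta$ are as in Lemma~\ref{lem:charging}, and $\clip{z}=\min\{1,\max\{0,z\}\}$.

\subsection{Proof of Theorem~\ref{thm:efx}}

Let $\theta=0$, and define
\[
y_{ig}=\clip{a_{ig}/\delta},\qquad x_{ig}=\clip{a_{ig}/\delta-1}.
\]
The vector $y_j$ determines menu $j$, and the vector $x_j$ determines the load on the budgets of agent $j$. Note that $x_{jg}>0$ implies $y_{jg}=1$. For nonempty $S\subseteq M$, let
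\[
\phi_j(S)=(m+1)\min_{g\in S}y_{jg}-|S|.
\]
Menu $j$ consists of the sets with $\phi_j(S)>0$. Let
\[
V_{ij}=\max_{\emptyset\ne S\subseteq M}\ \clip{\phi_j(S)}\cdot\hat v_i(S),\qquad L_i^r=c_i^r(x_i).
\]
These functions are continuous, and by~\eqref{eq:boundary} they satisfy the hypotheses of Lemma~\ref{lem:fixed}. Fix the point $(w,\tau)$ and the permutation $\pi$ given by the lemma, and let $u_i=V_{i\pi(i)}=\max_jV_{ij}$.

If $u_i=0$, let $X_i=\emptyset$. Otherwise let $S_i$ attain the maximum in the definition of $V_{i\pi(i)}$, and let $X_i$ be a most valuable feasible subset of $S_i$ for agent $i$. In both cases $v_i(X_i)\ge u_i$. In the second case $\phi_{\pi(i)}(S_i)>0$, so agent $\pi(i)$ has a positive margin on every good of $S_i$. Hence the bundles are disjoint. The remaining goods go to the charity.

\begin{claim}
The allocation $\X$ is EFX.
\end{claim}
\begin{proof}
Let $i,l\in N$ and $g\in X_i$. We may assume that $X_i-g$ is nonempty. It is a proper subset of $S_i$, so $\phi_{\pi(i)}(X_i-g)\ge\phi_{\pi(i)}(S_i)+1>1$. Therefore
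$\hat v_l(X_i-g)\le V_{l\pi(i)}\le u_l\le v_l(X_l)$.
\end{proof}

We now bound the welfare. Let $K_i=\{g:y_{ig}=1\}$. If $K_i$ is nonempty, then $\phi_i(K_i)\ge1$. Thus $V_{ii}\ge\hat v_i(K_i)$ in all cases. The vector $x_i$ is supported on $K_i$, and it is feasible for $i$ because $L_i^r\le1$. By Lemma~\ref{lem:knapsack}(a),
\begin{equation}\label{eq:own}
v_i(X_i)\ge u_i\ge V_{ii}\ge\hat v_i(K_i)\ge v_i(x_i)-d\bar v_i.
\end{equation}

Let $R$ be the set of goods on which every agent has margin less than $2\delta$. Every other good has $x_{ig}=1$ for some $i$. Lemma~\ref{lem:fixed} gives $\tau_i\cdot c_i(x_i)=t_i$, so~\eqref{eq:winner} implies
\begin{equation}\label{eq:fracwelfare}
\sum_i w_iv_i(x_i)\ge\sum_{i,g}x_{ig}\,(p_g+\tau_i\cdot c_{ig})\ge p(M)-p(R)+\sum_i t_i.
\end{equation}
At most $d+1$ contested goods are charged to the variables of any one agent. By~\eqref{eq:dichotomy} and Lemma~\ref{lem:charging},
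\begin{equation}\label{eq:lost}
p(R)\le(d+1)\sum_i w_i\bar v_i+2m\delta.
\end{equation}
Combining~\eqref{eq:own}, \eqref{eq:fracwelfare} and~\eqref{eq:lost} with~\eqref{eq:dual}, we obtain
\[
\sum_i w_i\bigl(v_i(X_i)+(2d+1)\bar v_i\bigr)\ge\OPT(w)-3m\epsilon.
\]

Finally, let $\epsilon\to0$. There are finitely many allocations and $\Delta$ is compact, so along a subsequence $\X$ is constant and $w$ converges. The limit satisfies the inequality of the theorem. Lemma~\ref{lem:charity} makes the charity unenvied and preserves this inequality. \hfill\rule{2mm}{2mm}

\paragraph{Remark.} The proof of EFX and the bound $v_i(X_i)\ge\hat v_i(K_i)$ use no special property of knapsack constraints. Additivity and the form of the budgets are needed only to show that the sets $K_i$ are efficient.

\subsection{Proofs of Lemmas~\ref{lem:charging} and~\ref{lem:fixed}}\label{sec:lemmas}

\begin{proofof}{Lemma~\ref{lem:charging}}
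At every point, $s_{ig}+\epsilon_{ig}$ equals one of two linear forms in the variables of agent $i$. It equals $(1-\theta)w_iv_{ig}$ if $\theta w_iv_{ig}\ge\tau_i\cdot c_{ig}$, and it equals $w_iv_{ig}-\tau_i\cdot c_{ig}$ otherwise. We call the form selected by this rule {\em active}.

A {\em pattern} consists of a nonempty set $G\subseteq M$ and, for each $g\in G$, two distinct agents $i(g),j(g)$ with one of the two forms for each of them. Let $f_g$ be the form of $i(g)$ minus the form of $j(g)$, viewed as a linear form on $\mathbb{R}^{n(d+1)}$. Let $b_g=\epsilon_{i(g)g}-\epsilon_{j(g)g}$.

For every pattern in which the forms $f_g$ are linearly dependent, fix coefficients with $\sum_g\lambda_gf_g=0$ and $\sum_g|\lambda_g|=1$. Different goods involve different numbers $\epsilon_{ig}$, so $\sum_g\lambda_gb_g$ is a nonzero linear function of these numbers. There are finitely many patterns. We can therefore choose $\epsilon_{ig}\in(0,\epsilon)$ so that none of these functions vanishes, and then choose $\delta\in(0,\epsilon)$ so that each has absolute value greater than $2\delta$.

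Now fix a point of $\Omega$ at which the set $G$ of contested goods is nonempty. For each $g\in G$ take two agents who bid at least $p_g-2\delta$, together with their active forms. In this pattern,
\[
|f_g(w,\tau)-b_g|=|s_{i(g)g}-s_{j(g)g}|\le2\delta\qquad\text{for all }g\in G.
\]
If the forms were dependent, we would have $|\sum_g\lambda_gb_g|=|\sum_g\lambda_g(b_g-f_g(w,\tau))|\le2\delta$, contrary to the choice of $\delta$. Hence their coefficient matrix has a nonsingular $|G|\times|G|$ submatrix. A nonzero term of its determinant assigns to the goods $g\in G$ distinct variables, each with a nonzero coefficient in the corresponding $f_g$. We charge $g$ to its variable.

This variable belongs to an agent $i\in\{i(g),j(g)\}$, and so $p_g-2\delta\le s_{ig}\le w_iv_{ig}$. If it is a shadow price, then the second form of agent $i$ is active, which means that $\theta w_iv_{ig}<\tau_i\cdot c_{ig}$.
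\end{proofof}

\begin{proofof}{Lemma~\ref{lem:fixed}}
Fix $\gamma>0$. Consider triples $(w,\tau,P)$, where $(w,\tau)\in\Omega$ and $P$ is a row-stochastic $n\times n$ matrix. Map such a triple to the set of triples $(w',\tau',P')$ in which
\begin{itemize}
\item $w'$ minimizes $\sum_j w'_j\sum_iP_{ij}$ over $\Delta$;
\item $\tau'$ maximizes $\sum_{i,r}(\tau')_i^r\,(L_i^r(w,\tau)-1)$ over $[0,H]^{nd}$;
\item each row $i$ of $P'$ is supported on the indices $j$ that maximize $V_{ij}(w,\tau)+\gamma w_j$.
\end{itemize}
The domain is compact and convex, the graph is closed, and the values are nonempty and convex. By Kakutani's theorem there is a fixed point $(w,\tau,P)$.

If $L_i^r>1$, then $\tau_i^r=H$ and hence $L_i^r=0$, a contradiction. If $L_i^r<1$, then $\tau_i^r=0$. This gives both conditions on the loads.

Every column $j$ of $P$ with $w_j>0$ has the minimum column sum. If $w_j=0$, then $V_{ij}+\gamma w_j=0$ for all $i$, whereas the maximum in each row is positive; so column $j$ is zero. If such a column existed, all columns would have sum zero, which is impossible. Thus all $w_j$ are positive, all column sums are equal, and $P$ is doubly stochastic. By the Birkhoff--von Neumann theorem, some permutation $\pi$ has $P_{i\pi(i)}>0$ for all $i$. It satisfies $V_{i\pi(i)}\ge V_{ij}-\gamma$ for all $i,j$.

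Let $\gamma\to0$ along a subsequence on which $\pi$ is constant and $(w,\tau)$ converges. By continuity, the limit has the required properties.
\end{proofof}

\section{Multiplicative Guarantees with Large Budgets}

The loss in Theorem~\ref{thm:efx} is measured by the best good of each agent. We now bound the loss by a small fraction of her value, first when the values of goods are small and then when only their costs are small.

\subsection{Warm-up Analysis}

Define the {\em proportional share} of agent $i$ as the best value she can afford from an equal split of every good:
\[
\PROP_i=\max\{v_i(z): z\in[0,1/n]^M,\ z\text{ is feasible for }i\}.
\]

\begin{corollary}\label{cor:small}
The allocation of Theorem~\ref{thm:efx} satisfies $v_i(X_i)\ge\PROP_i/(d+2)-(d+1)\bar v_i$ for every agent $i$. If $\bar v_i\le\eta\cdot\PROP_i$ for all $i$, where $0\le\eta\le\frac{1}{(2d+1)(d+2)}$, then it is weakly $(1-(2d+1)(d+2)\eta)$-PO.
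\end{corollary}
\begin{proof}
Let $z$ attain $\PROP_i$. For $j=0,\ldots,n$, let $z^j$ be the restriction of $z$ to $X_j$, and let $b_j$ be the largest of $1/n,c_i^1(z^j),\ldots,c_i^d(z^j)$. Then $z^j/b_j$ lies in $[0,1]^M$ and is feasible for $i$. Since $\X$ is EFX and the charity is unenvied, $\hat v_i(X_j)\le v_i(X_i)+\bar v_i$. Lemma~\ref{lem:knapsack}(a) now gives
\[
v_i(z^j)\le b_j\bigl(v_i(X_i)+(d+1)\bar v_i\bigr).
\]
Summing over $j$ and using $\sum_jb_j\le(n+1)/n+d\le d+2$ proves the first statement.

For the second, let $U_i=v_i(X_i)+(2d+1)\bar v_i$. Then $\bar v_i\le\eta\cdot\PROP_i\le(d+2)\eta\,U_i$. Hence $v_i(X_i)\ge(1-(2d+1)(d+2)\eta)\,U_i$, and $\sum_iw_iU_i\ge\OPT(w)$ by Theorem~\ref{thm:efx}.
\end{proof}

\subsection{Large Budget Case}

We now drop the assumption on the values.

\begin{theorem}\label{thm:large}
Let $d\ge1$ and $\kappa>169d$, and suppose that $c_{ig}^r\le1/\kappa$ for all $i,g,r$. Then there are an EF2 allocation $\X$ with unenvied charity and a vector $w\in\Delta$ such that
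\[
\sum_{i\in N}w_iv_i(X_i)\ \ge\ \Bigl(1-13\sqrt{d/\kappa}\Bigr)\,\OPT(w).
\]
In particular, $\X$ is weakly $(1-13\sqrt{d/\kappa})$-PO.
\end{theorem}

The theorem is false with EFX in place of EF2. Take the instance of Example~\ref{ex:lower} with $d=0$, and add a budget in which all goods cost nothing. Every EFX allocation gives each agent at most $1+\epsilon$, while a fractional allocation gives each agent at least $2-1/n$.

\subsection{Proof of Theorem~\ref{thm:large}}

We use the bids of Section~\ref{sec:bids} with $\theta=\sqrt{d/\kappa}<1/13$. Let $\sigma=5\theta$, and this time let $x_{jg}=\clip{a_{jg}/\delta}$. We measure the distance of a set $S\subseteq M$ from the vector $x_j$ by
\[
\Psi_j(S)=\sum_{g\in M}\bigl|\mathbf{1}_S(g)-x_{jg}\bigr|^{16m}+\frac{\|c_j(S)-c_j(x_j)\|^2}{\sigma^2},
\]
where $\|\cdot\|$ is the Euclidean norm. Menu $j$ consists of the sets with $\Psi_j(S)<1$. Every such set satisfies
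\begin{equation}\label{eq:menu}
\{g:x_{jg}=1\}\subseteq S\subseteq\{g:x_{jg}>0\}
\qquad\text{and}\qquad
|c_j^r(S)-c_j^r(x_j)|<\sigma\ \text{ for all }r.
\end{equation}
The next lemma says that every set of a menu is at most one good away from a set well inside that menu. We prove it in Section~\ref{sec:flip}.

\begin{lemma}\label{lem:flip}
Suppose that $x_j$ is feasible for agent $j$.
\begin{enumerate}
\item[(a)] Some set $S$ has $\Psi_j(S)<1/2$.
\item[(b)] If $\Psi_j(S)<1$, then some set $S'$ has $|S\setminus S'|\le1$ and $\Psi_j(S')\le1-\frac1{4m}$.
\end{enumerate}
\end{lemma}

Let $\phi_j(S)=8m\,(1-\Psi_j(S))$ and $L_j^r=c_j^r(x_j)$, and define
\[
V_{jj}=\max_{S\subseteq M}\ \clip{\phi_j(S)}\cdot\hat v_j(S),
\qquad
V_{ij}=\max_{S\subseteq M}\ \clip{\phi_j(S)-1}\cdot\hat v_i(S)\quad(i\ne j).
\]
Thus agent $j$ counts a set of her own menu in full before any other agent counts it at all. This will compensate her when someone else takes the set.

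If $w_j=0$, then $x_j=0$ by~\eqref{eq:boundary}. Every nonempty set then has $\Psi_j(S)\ge1$, so $V_{ij}=0$ for all $i$. Also by~\eqref{eq:boundary}, $L_j^r=0$ when $\tau_j^r=H$. Hence Lemma~\ref{lem:fixed} applies. Fix the resulting point $(w,\tau)$ and permutation $\pi$, and let $u_i=V_{i\pi(i)}=\max_jV_{ij}$. Each $x_j$ is feasible for $j$, so Lemma~\ref{lem:flip} applies as well.

For each menu $j$ we choose a set $S_j$. Let $i=\pi^{-1}(j)$. If $u_i>0$, let $S_j$ attain the maximum in the definition of $V_{ij}$. If $u_i=0$, let $S_j$ be the set from Lemma~\ref{lem:flip}(a). In both cases,
\begin{equation}\label{eq:chosen}
\Psi_j(S_j)<1,\qquad \hat v_i(S_j)\ge u_i,\qquad\text{and}\qquad \phi_j(S_j)>1\ \text{ if }i\ne j.
\end{equation}
By~\eqref{eq:menu}, the sets $S_j$ are disjoint. Let $R=M\setminus\bigcup_jS_j$. Let $E_i$ be the set of contested goods in $R$ that Lemma~\ref{lem:charging} charges to the variable $w_i$, so that $|E_i|\le1$. We give agent $i$ a most valuable feasible subset $X_i$ of $S_{\pi(i)}\cup E_i$, and we give the remaining goods to the charity. This is an allocation, and $v_i(X_i)\ge u_i$ for all $i$.

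\begin{claim}
The allocation $\X$ is EF2.
\end{claim}
\begin{proof}
Fix $i$ and let $j=\pi(i)$. Lemma~\ref{lem:flip}(b) gives a set $S'$ with $|S_j\setminus S'|\le1$ and $\phi_j(S')\ge2$. The set $Z=(S_j\setminus S')\cup E_i$ has at most two goods, and $X_i\setminus Z\subseteq S'$. For every agent $l$ we therefore have
$\hat v_l(X_i\setminus Z)\le\hat v_l(S')\le V_{lj}\le u_l\le v_l(X_l)$.
\end{proof}

\begin{claim}\label{claim:own}
For every agent $i$, we have $v_i(X_i)\ge(1-6\theta)\bigl(v_i(S_i)+v_i(E_i)\bigr)$.
\end{claim}
\begin{proof}
We first show that $\hat v_i(S_{\pi(i)})\ge\hat v_i(S_i)$. This is trivial if $\pi(i)=i$. Otherwise menu $i$ is matched to another agent, and $\phi_i(S_i)>1$ by~\eqref{eq:chosen}. Hence
\[
\hat v_i(S_i)\le V_{ii}\le u_i\le\hat v_i(S_{\pi(i)}).
\]

Let $A$ be a most valuable feasible subset of $S_{\pi(i)}$ for agent $i$. By~\eqref{eq:menu}, $c_i^r(S_i)\le1+\sigma$ for all $r$. Lemma~\ref{lem:knapsack}(b) gives
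\[
v_i(A)\ge\hat v_i(S_i)\ge(1-\sigma-d/\kappa)\,v_i(S_i).
\]
Since $c_i^r(A\cup E_i)\le1+1/\kappa$, the same lemma gives
\[
v_i(X_i)\ge\hat v_i(A\cup E_i)\ge\Bigl(1-\frac{d+1}{\kappa}\Bigr)\bigl(v_i(A)+v_i(E_i)\bigr).
\]
The claim follows because $\sigma+(2d+1)/\kappa\le5\theta+3\theta^2\le6\theta$.
\end{proof}

It remains to bound the weighted value of the sets $S_i\cup E_i$. If $\tau_i^r>0$, then $c_i^r(x_i)=1$, and so $c_i^r(S_i)\ge1-\sigma$ by~\eqref{eq:menu}. Agent $i$ has a positive margin on every good of $S_i$, so~\eqref{eq:winner} gives
\begin{equation}\label{eq:Svalue}
w_iv_i(S_i)\ge p(S_i)+\tau_i\cdot c_i(S_i)\ge p(S_i)+(1-5\theta)\,t_i.
\end{equation}

By~\eqref{eq:menu}, every margin on a good of $R$ is less than $\delta$. By~\eqref{eq:dichotomy}, such a good is contested or has price less than $2\delta$. Consider a contested good $g\in R$. If it is charged to $w_i$, then $g\in E_i$ and $p_g\le w_iv_{ig}+2\delta$. If it is charged to a shadow price of agent $i$, then
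\[
p_g\le w_iv_{ig}+2\delta\le\frac{\tau_i\cdot c_{ig}}{\theta}+2\delta\le\frac{t_i}{\theta\kappa}+2\delta.
\]
Agent $i$ has $d$ shadow prices, and $d/(\theta\kappa)=\theta$. Therefore
\begin{equation}\label{eq:Rvalue}
p(R)\le\sum_iw_iv_i(E_i)+\theta\sum_it_i+2m\delta.
\end{equation}
From~\eqref{eq:Svalue}, \eqref{eq:Rvalue} and~\eqref{eq:dual} we obtain
\begin{align*}
\sum_iw_i\bigl(v_i(S_i)+v_i(E_i)\bigr)
&\ge p(M)+(1-6\theta)\sum_it_i-2m\delta\\
&\ge(1-6\theta)(1-\theta)\,\OPT(w)-3m\epsilon.
\end{align*}
Since $(1-6\theta)^2(1-\theta)\ge1-13\theta$, Claim~\ref{claim:own} yields
\[
\sum_iw_iv_i(X_i)\ge(1-13\theta)\,\OPT(w)-3m\epsilon.
\]
As in the proof of Theorem~\ref{thm:efx}, we let $\epsilon\to0$ along a subsequence on which $\X$ is constant and $w$ converges, and then apply Lemma~\ref{lem:charity}. \hfill\rule{2mm}{2mm}

\subsection{Proof of Lemma~\ref{lem:flip}}\label{sec:flip}

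\begin{proofof}{Lemma~\ref{lem:flip}}
We omit the index $j$ and write $h=16m$. We use two estimates. First, $(h+1)\mu(1-\mu)^h$ is a binomial probability for every $\mu\in[0,1]$, and so
\begin{equation}\label{eq:binomial}
\mu(1-\mu)^h+(1-\mu)\mu^h\le\frac2h=\frac1{8m}.
\end{equation}
Second, $\|c_g\|^2\le\frac1\kappa\sum_rc_g^r$. Hence every nonnegative vector $z$ with $c^r(z)\le b$ for all $r$ satisfies
\begin{equation}\label{eq:variance}
\frac1{\sigma^2}\sum_gz_g\|c_g\|^2\le\frac{bd}{\kappa\sigma^2}=\frac b{25}.
\end{equation}

For (a), put each good $g$ into $S$ independently with probability $x_g$. By~\eqref{eq:binomial}, the first term of $\Psi(S)$ has expectation at most $1/8$. The second has expectation $\sum_gx_g(1-x_g)\|c_g\|^2/\sigma^2$, which is at most $1/25$ by~\eqref{eq:variance}. Thus some outcome has $\Psi(S)<1/2$.

For (b), we can take $S'=S$ if $\Psi(S)<1/2$. Suppose that $1/2\le\Psi(S)<1$. Let
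\[
\mu_g=|\mathbf{1}_S(g)-x_g|,\qquad D=c(S)-c(x).
\]
Let $S^g$ be obtained from $S$ by removing $g$ if $g\in S$, and by adding $g$ otherwise. We sum the changes $\Psi(S^g)-\Psi(S)$ with weights $\mu_g$.

Passing to $S^g$ replaces $\mu_g$ by $1-\mu_g$. By~\eqref{eq:binomial}, the first term of $\Psi$ contributes
\begin{align*}
\sum_g\mu_g\bigl((1-\mu_g)^h-\mu_g^h\bigr)
&=-\sum_g\mu_g^h+\sum_g\bigl(\mu_g(1-\mu_g)^h+(1-\mu_g)\mu_g^h\bigr)\\
&\le-\sum_g\mu_g^h+\frac18.
\end{align*}
Passing to $S^g$ also replaces $D$ by $D+e_g$, where $e_g=-c_g$ if $g\in S$ and $e_g=c_g$ otherwise. Note that $\sum_g\mu_ge_g=-D$. Moreover, $\mu_g\le\mathbf{1}_S(g)+x_g$, and $c^r(S)+c^r(x)\le2+\sigma\le3$ by~\eqref{eq:menu}. By~\eqref{eq:variance}, the second term of $\Psi$ contributes
\[
\frac1{\sigma^2}\sum_g\mu_g\bigl(\|D+e_g\|^2-\|D\|^2\bigr)
=-\frac{2\|D\|^2}{\sigma^2}+\frac1{\sigma^2}\sum_g\mu_g\|c_g\|^2
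\le-\frac{\|D\|^2}{\sigma^2}+\frac3{25}.
\]
Adding the two bounds gives
\[
\sum_g\mu_g\bigl(\Psi(S^g)-\Psi(S)\bigr)\le-\Psi(S)+\frac18+\frac3{25}<-\frac14.
\]
Since $\sum_g\mu_g\le m$, some good $g$ has $\Psi(S^g)\le\Psi(S)-\frac1{4m}$. We take $S'=S^g$.
\end{proofof}

\section{Discussion and Future Directions}\label{sec:discussion}

We have shown that, in terms of weak Pareto optimality, exact EFX under $d$ budgets costs at most $2d+1$ goods per agent. When the budgets are large, exact EF2 costs a vanishing fraction of the value.

It is natural to ask for more, namely that no single agent can be improved substantially without hurting another. The following example rules this out for the notions of Definition~\ref{def:ef}, already with two agents, common costs and small goods.

\begin{example}\label{ex:strong}
Fix $k\ge1$ and an even integer $q>10k$. Before scaling, agent $1$ has budget $q(q+1)$ and agent $2$ can afford all goods. There are two types of goods, and the budget-cost ratio is $q$.
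\begin{center}
\upshape
\begin{tabular}{ccccc}
\toprule
type & number & cost & value to agent $1$ & value to agent $2$\\
\midrule
$A$ & $3q/2$ & $q+1$ & $1+\frac{10}{9q}$ & $1$\\[2pt]
$C$ & $3q$ & $q$ & $1$ & $1/15$\\
\bottomrule
\end{tabular}
\end{center}
Agent $1$ can afford any $q$ goods. The only larger bundles she can afford consist of $q+1$ goods of type $C$. Agent $2$ values all goods together at $1.7q$.

Consider an EF$k$ allocation. Agent $1$ holds fewer than $0.9q$ goods of type $A$, since otherwise agent $2$ has value at most $0.8q<0.9q-k$.
\begin{itemize}
\item If agent $1$ holds at most $q$ goods, then her value is less than $q+1$. So agent $2$ holds at most $q+k$ goods of type $C$, and the charity holds at least $q-k$ of them.
\item Otherwise her value is $q+1$, which is less than her value for $q$ goods of type $A$. So agent $2$ holds fewer than $q+k$ goods of type $A$, and the charity holds more than $q/2-k$ of them.
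\end{itemize}
In both cases the charity is worth at least $0.06q$ to agent $2$. Giving it to her raises her value by an unbounded number of goods, and by a factor of more than $31/30$, without affecting agent $1$.
\end{example}

Several questions remain. The main one is whether Theorem~\ref{thm:large} holds with EF1. Our proof removes one good to round a menu and a second one to undo the addition of $E_i$, and we have not been able to merge the two. Next, for a single budget the best constant in Theorem~\ref{thm:efx} lies between $2$ and $3$. Example~\ref{ex:strong} relies on removing the same goods for all feasible subsets, so stronger efficiency may be possible for the weaker EF1 notion of~\cite{WLG}.

Finally, our proofs do not give efficient algorithms. Computing an allocation that is EFX towards the agents and the charity is NP-hard even without an efficiency requirement~\cite{BKSSb}. The weaker EF1 notion is tractable~\cite{HMZ,LT}, and it would be interesting to know how much of our efficiency guarantee can be attained together with it in polynomial time.

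\end{document}
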